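# Edge Complexity of Stable Low Rank Dynamical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many edges does an internally stable dynamical network need in order to generate a process with $n$ nodes and spectral rank $l$? Existing low rank models use $O(nl)$ edges, but need not be stable when implemented node by node. We show that the worst-case number is given exactly by a covering problem for sets and has order $nl\log(2n/l)$. As $l$ grows, it equals $(1+o(1))\,nl(1+\ln(n/l))$, uniformly in $n$. The proof rests on a necessary and sufficient condition on the supports of the deterministic relations in a stable network.

## 1. Introduction

A dynamical network describes a vector process by one equation per node, and its edges record which other nodes enter each equation (Materassi and Salapaka, 2012). Each edge is a transfer function to be identified and a link to be implemented. When $n$ nodes are driven by only $l<n$ noises, one expects far fewer than $n^2$ edges to be needed.

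The low rank dynamical network (LRDN) of Cao and Li (2025) gives this expectation a concrete form. It selects a full-rank subprocess $y_{\rm l}$ of dimension $l$ and writes

$$
y_{\rm m}(t)=H(z)y_{\rm l}(t),\qquad y_{\rm l}(t)=w_{\rm l}(t)+G_{\rm l}(z)y_{\rm l}(t). \tag{1}
$$

All edges start in $y_{\rm l}$, so at most $(n-1)l$ of them join distinct nodes.

However, Cao, Lindquist and Picci (2023), answering a question of Deistler, showed that $H$ may be unstable for every selection. They restore stability by feedback from $y_{\rm m}$ to $y_{\rm l}$, which still uses $O(nl)$ transfer functions. This treats $H$ as one multivariable block. If each node implements its own row of $H$, an unstable pole can be duplicated across nodes, and feedback can then no longer stabilize the network. This obstruction is familiar in structured realization theory (Lessard, Kristalny and Rantzer, 2013). It raises a question that appears not to have been asked: *how many edges does a stable network of a rank-$l$ process need?*

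This paper answers the question through three contributions. First, we characterize the possible supports of the noise-free equations of a given process. Second, we prove that the worst-case number of edges $N(n,l)$ is determined exactly by a covering problem for sets. Third, we show that

$$
nl\Big(1+\ln\frac nl\Big)-n\;\le\;N(n,l)\;\le\;nl\Big\lceil\log_2\frac nl\Big\rceil+2n(l-1), \tag{2}
$$

and that the lower bound is asymptotically exact as $l\to\infty$, uniformly in $n$. Thus no model class with $O(nl)$ edges can stably represent all low rank processes. If $l/n\to\rho\in(0,1)$, the required edge density is $\rho-\rho\ln\rho$, compared with $\rho$ in (1).

Algebraically, the problem concerns sparse kernel bases over a principal ideal domain. The recursive halving used by Hafner and McCurley (1991) to triangularize tall matrices already gives an upper bound of order $nl\log(2n/l)$; see also Storjohann (2000). Aliev et al. (2020) bound the support of a single solution of an integer linear system. To our knowledge, the exact characterization, the lower bound and the sharp constant are new, also over the integers.

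Section 2 introduces the model, and Section 3 derives the condition on supports. Section 4 determines the edge complexity and its dependence on the memory of the process. Sections 5 and 6 give an example and the conclusions.

## 2. Stable low rank network model

Let $1\le l<n$, $m=n-l$ and $V=\{1,\dots,n\}$. Denote by $\mathcal R$ the ring of real rational functions without poles in $\mathbb U=\{|z|\ge1\}\cup\{\infty\}$. It is a principal ideal domain, whose units are its elements without zeros in $\mathbb U$ (Vidyasagar, 1985). A square matrix over $\mathcal R$ is *unimodular* if its determinant is a unit. Elements of $\mathcal R^n$ are row vectors.

By a *process of rank $l$* we mean an $n$-dimensional zero-mean stationary Gaussian process $y(t)$ whose spectral density $\Phi$ is rational and has rank $l$ everywhere on the unit circle. Constant rank is necessary for a stable network to exist. By spectral factorization (Youla, 1961),

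$$
y(t)=W(z)e(t),
$$

where $e$ is normalized white noise and $W\in\mathcal R^{n\times l}$ has rank $l$ everywhere in $\mathbb U$. This minimum-phase factor is unique up to a constant orthogonal right factor, and it has a left inverse over $\mathcal R$.

### 2.1 Linear Causal Dynamical Network

We use the general network model of Cao and Li (2025), which allows self-loops and instantaneous cycles, and make stability explicit.

**Definition 1 (Stable LCDN).** A stable linear causal dynamical network (LCDN) of $y$ is a representation

$$
y(t)=w(t)+G(z)y(t),
$$

where

- $G\in\mathcal R^{n\times n}$, $[G(\infty)]_{ii}=0$ for all $i$, and $I-G$ is unimodular;
- $w$ is white noise with diagonal covariance $\Sigma\succeq0$.

Node $i$ is *noisy* if $\Sigma_{ii}>0$ and *deterministic* otherwise. An *edge* is a pair $(i,j)$ with $i\ne j$ and $[G]_{ij}\ne0$.

Counting self-loops as edges would add at most $n$ to the numbers below.

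**Definition 2 (Edge complexity).** Let $N(y)$ be the least number of edges in a stable LCDN of $y$. Let $N(n,l)$ be the maximum of $N(y)$ over all processes of rank $l$ with $n$ nodes.

**Remark 3.** Allowing proper unstable filters inside the nodes does not lower $N(y)$. Write row $i$ of $G$ as a coprime fraction $\delta_i^{-1}\tilde G_i$ over $\mathcal R$, with $\delta_i(\infty)=1$. The interconnection of these $n$ systems is internally stable exactly when $A=\operatorname{diag}(\delta_i)-\tilde G$ is unimodular (Vidyasagar, 1985). The entries of $Ay$ are $\delta_iw_i$. At a noisy node, $\delta_i$ has no zero on the circle, since $\Phi$ has constant rank. Hence $\delta_iw_i=u_i\tilde w_i$, with $\tilde w_i$ white and $u_i$ a unit satisfying $u_i(\infty)=1$. Dividing these rows of $A$ by $u_i$ gives a stable LCDN with the same edges.

### 2.2 Deterministic Relations

The deterministic relations among the nodes form the free module

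$$
K=\{a\in\mathcal R^n: aW=0\}
$$

of rank $m$. Its bases correspond to stable networks as follows.

**Proposition 4.**

(i) A stable LCDN of $y$ has exactly $l$ noisy nodes. The matrix $(I-G)W$ is constant, and its nonzero rows are those of the noisy nodes. The $m$ deterministic rows of $I-G$ form a basis of $K$.

(ii) Given a basis of $K$ and a left inverse $L$ of $W$ over $\mathcal R$, there is a stable LCDN in which the rows of $I-G$ are the basis vectors and the rows of $L$, up to order and nonzero constant factors.

**Proof.** (i) Put $A=I-G$. From $\Phi=A^{-1}\Sigma A^{-*}$ we get $\operatorname{rank}\Sigma=l$. Let $C$ consist of the nonzero columns of $\Sigma^{1/2}$. Then $A^{-1}C$ is a minimum-phase factor, so $AW=CQ$ with $Q$ constant and orthogonal. Every $a\in\mathcal R^n$ is uniquely of the form $cA$, and $aW=cCQ$ vanishes exactly when $c$ vanishes at the noisy nodes.

(ii) Every $a\in\mathcal R^n$ is the sum of $(aW)L$ and $a-aWL\in K$. The $n$ given rows therefore generate $\mathcal R^n$ and form a unimodular matrix $A$. Since $\det A(\infty)\ne0$, we can permute and scale the rows so that $[A(\infty)]_{ii}=1$ for all $i$. The nonzero entries of $Ay$ are multiples of distinct entries of $e$. Take $G=I-A$. $\square$

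The diagonal entries of $I-G$ are nonzero. So the number of edges is the number of nonzero entries of $I-G$, minus $n$.

## 3. Supports of deterministic relations

For $S\subseteq V$, let $K_S$ consist of the elements of $K$ that vanish outside $S$. For $p\in\mathbb U$, let $K_S(p)\subseteq\mathbb C^n$ be the span of their values at $p$.

The quotient $\mathcal R^n/K_S$ is torsion-free. Hence a basis of $K_S$ extends to a basis of $\mathcal R^n$ and remains independent at every $p$. In particular,

$$
\dim K_S(p)=\operatorname{rank}K_S\ge|S|-l. \tag{3}
$$

We use the theorem of Rado (1942): from finitely many finite sets of vectors one can choose linearly independent representatives, one from each set, if and only if every $k$ of the sets together span a space of dimension at least $k$. This settles the choice at one point $p$. The next lemma allows one choice to serve all points.

**Lemma 5.** A multilinear form on finitely generated free $\mathcal R$-modules takes the value $1$ if its coefficients have greatest common divisor $1$.

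**Proof.** With one argument, this is Bézout's identity. Otherwise arrange the coefficients in a matrix $C$, with rows indexed by the basis of the first module and columns by tuples of basis vectors of the others. Its Smith form $U_1CU_2$, with $U_1,U_2$ unimodular, has first diagonal entry $1$.

Let $u$ be the first row of $U_1$. Then $uC$ is the first row of $U_2^{-1}$, so its entries have greatest common divisor $1$. They are the coefficients of the form obtained by fixing the first argument at $u$. Induction completes the proof. $\square$

**Theorem 6.** Let $S_1,\dots,S_m\subseteq V$. There is a basis $a_1,\dots,a_m$ of $K$ with $a_j$ supported in $S_j$ for each $j$ if and only if

$$
\dim\sum_{j\in J}K_{S_j}(p)\ge|J|\qquad\text{for all }p\in\mathbb U,\ J\subseteq\{1,\dots,m\}. \tag{4}
$$

**Proof.** **Necessity:** The values at $p$ of a basis of $K$ are independent.

**Sufficiency:** For $a_j\in K_{S_j}$, let $f(a_1,\dots,a_m)\in\mathcal R$ be the determinant of their coordinates in a fixed basis of $K$. This form is multilinear. It is nonzero at $p$ exactly when $a_1(p),\dots,a_m(p)$ are independent.

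Fix a basis of each $K_{S_j}$ and apply Rado's theorem to the values of these bases at $p$. By (4), some coefficient of $f$ is nonzero at $p$. The coefficients thus have no common zero in $\mathbb U$, and their greatest common divisor is $1$. Lemma 5 gives $a_j\in K_{S_j}$ with $f(a_1,\dots,a_m)=1$, and these form a basis of $K$. $\square$

By Proposition 4, condition (4) describes exactly the sets of nodes on which the deterministic equations of a stable LCDN can be supported.

## 4. Edge complexity by covering families

We now remove the dependence on the process from (4), and then estimate the resulting combinatorial quantity.

### 4.1 Covering Families

**Definition 7 (Covering family).** A family $S_1,\dots,S_m$ of subsets of $V$, with repetitions allowed, is *covering* if

$$
\#\{j:|S_j\cap T|>l\}\ge|T|-l \tag{5}
$$

for every $T\subseteq V$. Its *size* is $\sum_j|S_j|$. The least size of a covering family is denoted by $M(n,l)$.

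The lower bounds come from the following processes. Take sets $T_1,\dots,T_d\subseteq V$, each with at least $l$ elements, and distinct real numbers $p_1,\dots,p_d>1$. Define row $i$ of $W$ by

$$
W_i(z)=v_i\prod_{k:\,i\notin T_k}(1-p_kz^{-1}),\qquad v_i=(1,i,\dots,i^{l-1}). \tag{6}
$$

Any $l$ of the $v_i$ are independent. At $p_k$ the nonzero rows are those in $T_k$, and at all other points of $\mathbb U$ every row is nonzero. So $W$ is the minimum-phase factor of a moving average process of rank $l$ and order at most $d$.

**Lemma 8.** For the process (6), the supports of any basis of $K$ satisfy (5) for $T=T_1,\dots,T_d$. If every $l$-element set is among the $T_k$, then each noisy row of $I-G$ in a stable LCDN has $n$ nonzero entries.

**Proof.** The values of a basis at $p_k$ are $m$ independent vectors, so they span the left kernel of $W(p_k)$. Their restrictions to $T_k$ span the space of linear relations among the nonzero rows of $W(p_k)$. This space has dimension $|T_k|-l$, and each of its nonzero vectors has more than $l$ nonzero entries. This proves (5).

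Let $a$ be a noisy row, so that $b=aW$ is a nonzero constant vector. Suppose its $i$-th entry is identically zero, and choose an $l$-element set $X\subseteq V\setminus\{i\}$. For each $u\in X$, evaluate $b=aW$ at the point belonging to $(X\setminus\{u\})\cup\{i\}$. This shows that $b$ is in the span of $\{v_k:k\in X\setminus\{u\}\}$. All coordinates of $b$ in the basis $\{v_k:k\in X\}$ therefore vanish, a contradiction. $\square$

**Theorem 9.** A family $S_1,\dots,S_m$ supports a basis of $K$ for every process of rank $l$ if and only if it is covering. Moreover,

$$
N(n,l)=n(l-1)+M(n,l). \tag{7}
$$

**Proof.** **Sufficiency:** Suppose the family is covering, but (4) fails for some process, some $p$ and some $J$. Put $U=\sum_{j\in J}K_{S_j}(p)$ and $u=\dim U<|J|$. Choose $n-u$ coordinate vectors spanning a complement of $U$, and let $T$ be their index set.

For $j\in J$, the space $K_{S_j\cap T}(p)$ lies in both $U$ and this complement, so it is zero. By (3), $|S_j\cap T|\le l$. The left side of (5) is then at most

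$$
m-|J|<m-u=|T|-l,
$$

a contradiction. Theorem 6 now gives the basis.

**Necessity:** Apply Lemma 8 to the process (6) built from all sets with at least $l$ elements.

**Edge count:** A left inverse of $W$ has at most $nl$ nonzero entries. Sufficiency and Proposition 4 give $N(y)\le nl+M(n,l)-n$ for every $y$. For the process used in the necessity part, Lemma 8 gives the reverse inequality. $\square$

**Remark 10.** The arguments about $K$ apply unchanged over $\mathbb Z$, with reduction modulo primes in place of evaluation, and distinct primes larger than $n$ in place of the factors in (6). Hence $M(n,l)$ is also the worst-case number of nonzero entries in a sparsest basis of the left kernel lattice of an integer $n\times l$ matrix of rank $l$.

### 4.2 Size of Covering Families

One identity underlies both the lower bound and the construction. It comes from the standard martingale proof of the ballot theorem.

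**Lemma 11.** Let $x_1,\dots,x_q\in[0,l]$ have sum $s>l$. Put them in uniformly random order, let $X_k$ be the sum of the first $k$, and let $\tau=\max\{k:X_k\le l\}$. Then $1\le\tau<q$ and $\mathbb E[X_\tau/\tau]=s/q$.

**Proof.** The range of $\tau$ follows from $X_1\le l<X_q$. Given $X_k,\dots,X_q$, the first $k$ terms are exchangeable, so $X_{k-1}$ has conditional mean $(k-1)X_k/k$. Thus $X_k/k$ is a martingale as $k$ runs from $q$ down to $1$. In this direction $\tau$ is the first index with $X_k\le l$, and optional stopping applies. $\square$

For the lower bound we test (5) on random sets of all sizes, as is done for superconcentrators (Pippenger, 1982).

**Lemma 12.** For each integer $h$ with $l\le h<n$, there is a random set $T\subseteq V$ with $|T|>h$ such that, for every $S\subseteq V$,

$$
\mathbb P(|S\cap T|>l)\le\frac{h|S|}{nl},\qquad \mathbb E[|T|-h]=h\sum_{r=h}^{n-1}\frac1r. \tag{8}
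$$

Consequently,

$$
M(n,l)\ge nl\sum_{r=l}^{n-1}\frac1r\ge nl\ln\frac nl. \tag{9}
$$

**Proof.** Order $V$ uniformly at random. Independently choose $t\in\{h+1,\dots,n\}$ with $\mathbb P(t>r)=h/r$ for $h\le r<n$, and let $T$ consist of the first $t$ nodes. Summing these tail probabilities gives the expectation in (8).

For the probability, we may assume $|S|>l$. Apply Lemma 11 to the indicator vector of $S$. Here $X_\tau=l$, so $\mathbb E[1/\tau]=|S|/(nl)$. The event $|S\cap T|>l$ is the event $t>\tau$, whose probability given the order is at most $h/\tau$. This proves (8).

Taking $h=l$ and averaging (5) over $T$ gives (9). $\square$

The next lemma is the building block of the construction. Its weights are those of the soliton distribution of Luby (2002).

**Lemma 13.** For $q\ge2$ there is a family of $(q-1)l$ subsets $F$ of $\{1,\dots,q\}$ such that

$$
\#\Big\{F:\sum_{i\in F}x_i>l\Big\}\ge\sum_{i=1}^qx_i-l\qquad\text{for all }x\in[0,l]^q. \tag{10}
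$$

Each index lies in at most $c_q$ of these sets, where $c_2=l$ and $c_q=l(1+\ln q)+2^q$ for $q>2$.

**Proof.** First allow fractional multiplicities. For $k=2,\dots,q$, distribute the weight $ql/(k(k-1))$ equally among the $k$-element sets. The total weight is $(q-1)l$. The sets containing a given index have weight $l\sum_{k=2}^q1/(k-1)\le l(1+\ln q)$.

Only $s=\sum_ix_i>l$ needs checking in (10). By Lemma 11 and $X_\tau\le l$, the weighted left side is

$$
ql\,\mathbb E\sum_{k=\tau+1}^q\frac1{k(k-1)}
=ql\,\mathbb E\frac1\tau-l
\ge q\,\mathbb E\frac{X_\tau}{\tau}-l=s-l.
$$

Now move the fractional part of the weight of each proper subset to the full set. All weights become integers, since their total is an integer. Inequality (10) is preserved, and the weight at each index grows by less than $2^q$. For $q=2$ the family is simply $l$ copies of the full set. $\square$

**Lemma 14.** For every integer $q\ge2$,

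$$
M(n,l)\le nc_q\Big\lceil\log_q\frac nl\Big\rceil+n(l-1). \tag{11}
$$

**Proof.** Form $b=\lfloor n/l\rfloor$ disjoint blocks of $l$ nodes, with union $V'$. Make them the leaves of a rooted tree of depth at most $\lceil\log_qb\rceil$ in which each internal vertex has between $2$ and $q$ children. Identify a vertex with the union of the blocks below it.

At a vertex with $q'$ children, take the family of Lemma 13 for $q'$, and replace each index set by the union of the corresponding children. This produces $(b-1)l$ sets in all. Add $n-bl\le l-1$ copies of $V$. The resulting $m$ sets have size at most the right side of (11).

To verify (5), let $|T|>l$ and put $g(X)=\min\{l,|T\cap X|\}$. A vertex $X$ with children $X_i$ satisfies $g(X)=\min\{l,\sum_ig(X_i)\}$. By (10), at least $\sum_ig(X_i)-g(X)$ of its sets meet $T$ in more than $l$ nodes. Summed over the tree, these numbers telescope to

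$$
|T\cap V'|-g(V')\ge|T\cap V'|-l.
$$

The copies of $V$ contribute a further $n-bl\ge|T\setminus V'|$. $\square$

This construction is efficient when $n/l$ is very large. In the remaining range we use random sets. Recall the Chernoff bounds for a sum $X$ of independent $[0,1]$-valued variables and $0<\varepsilon\le1$:

$$
\begin{aligned}
\mathbb P(X\ge(1+\varepsilon)\mu)&\le e^{-\varepsilon^2\mu/3}&&\text{if }\mu\ge\mathbb EX,\\
\mathbb P(X\le(1-\varepsilon)\mu)&\le e^{-\varepsilon^2\mu/2}&&\text{if }0\le\mu\le\mathbb EX.
\end{aligned} \tag{12}
$$

**Lemma 15.** If $\varepsilon=(16\ln n/l)^{1/3}\le1$, then $M(n,l)\le(1+\varepsilon)^3\,nl\ln(n/l)$.

**Proof.** Index the sets by $j=l+1,\dots,n$. Put each node into $S_j$ independently with probability $\min\{1,(1+\varepsilon)^2l/j\}$. The expected size of the family is at most $(1+\varepsilon)^2nl\ln(n/l)$.

Fix $T$ with $t=|T|>l$, and put

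$$
j_0=\min\{n,\lfloor(1+\varepsilon)t\rfloor\},\qquad u=j_0-t+1\ge1.
$$

For $l<j\le j_0$, either $S_j=V$ surely or $\mathbb E|S_j\cap T|\ge(1+\varepsilon)l$. In both cases, using (12),

$$
\mathbb P(|S_j\cap T|\le l)\le e^{-\varepsilon^2l/(2(1+\varepsilon))}\le n^{-4/\varepsilon}.
$$

If (5) fails for $T$, at least $u$ of these $j_0-l$ independent events occur. This has probability at most $n^{u-4u/\varepsilon}$.

There are at most $n^{u/\varepsilon}$ sets of size $t$. Indeed, if $j_0=n$ their number is $\binom n{u-1}$, and otherwise $t<u/\varepsilon$. Failure for some set of size $t$ thus has probability at most $n^{u-3u/\varepsilon}\le n^{-2}$.

The family is therefore covering with probability at least $1-1/n$. Conditioning on this event multiplies the expected size by at most $n/(n-1)\le1+1/l\le1+\varepsilon$. $\square$

We can now state the main result.

**Theorem 16.** The bounds (2) hold for all $1\le l<n$. Moreover,

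$$
\lim_{l\to\infty}\ \sup_{n>l}\ \left|\frac{N(n,l)}{nl\,(1+\ln(n/l))}-1\right|=0. \tag{13}
$$

**Proof.** The bounds (2) follow from (7), (9) and (11) with $q=2$. For (13), put $\lambda=\ln(n/l)$. By (7) and (9), it suffices to show that $M(n,l)\le(1+o(1))\,nl\lambda$, uniformly in $n$.

If $\ln n\le\sqrt l$, this follows from Lemma 15, since $\varepsilon^3\le16/\sqrt l$.

If $\ln n>\sqrt l$, then $\lambda>\sqrt l-\ln l$. Take $q=\lfloor\log_2l\rfloor$, so that $c_q\le l(2+\ln q)$. Lemma 14 gives

$$
\frac{M(n,l)}{nl\lambda}\le1+\frac2{\ln q}+\frac{3+\ln q}{\sqrt l-\ln l},
$$

and the right side tends to $1$. $\square$

### 4.3 Finite Memory and Perturbations

The process attaining (7) can have order exponential in $n$. We show that the logarithm already appears at much smaller orders, and that it is limited by the logarithm of the order. Let $N_d(n,l)$ be the maximum of $N(y)$ over processes of rank $l$ whose factor $W$ is a polynomial in $z^{-1}$ of degree at most $d$.

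**Theorem 17.**

(i) Let $0<\varepsilon<1$, and let $h$ be an integer with $h=l$ or $l\le h\le n/2$. If $d\ge6\varepsilon^{-2}(nl/h)\ln n$, then

$$
N_d(n,l)\ge\frac{1-\varepsilon}{1+\varepsilon}\,nl\ln\frac nh-n.
$$

(ii) For every $d$, $N_d(n,l)\le nl\,(3+\lceil\log_2(d+1)\rceil)$.

**Proof.** (i) Draw $T_1,\dots,T_d$ independently as in Lemma 12. We claim that with positive probability

$$
\#\{k:|S\cap T_k|>l\}\le(1+\varepsilon)\frac{dh|S|}{nl}\quad\text{for all }S\subseteq V, \tag{14}
$$

$$
\sum_k(|T_k|-h)\ge(1-\varepsilon)\,dh\ln\frac nh. \tag{15}
$$

By (8) and (12), inequality (14) fails for a given $S$ with probability at most $n^{-2|S|}$. It cannot fail if $|S|\le1$, so its total failure probability is at most $\sum_{s\ge2}n^{-s}\le1/2$.

Next apply (12) to the variables $(|T_k|-h)/n$. The assumption on $h$ gives $l\ln(n/h)\ge\ln2$, so (15) fails with probability at most $n^{-3l\ln(n/h)}\le1/4$. This proves the claim.

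Build the process (6) from such sets, and let $S_j$ be the supports of the deterministic rows of any stable LCDN. Sum the inequalities of Lemma 8 over $k$. With (14), (15) and $h\ge l$, this gives

$$
(1-\varepsilon)\,dh\ln\frac nh\le(1+\varepsilon)\frac{dh}{nl}\sum_j|S_j|.
$$

The network has at least $\sum_j|S_j|-n$ edges.

(ii) We use the halving idea of Hafner and McCurley (1991). For disjoint $X,Y\subseteq V$, the map $a\mapsto\sum_{i\in X}a_iW_i$ on $K_{X\cup Y}$ has kernel $K_X\oplus K_Y$ and a free image of rank at most $l$. Hence bases of $K_X$ and $K_Y$ extend by at most $l$ vectors to a basis of $K_{X\cup Y}$. By induction on $r$, if $|X|\le2^rl$, then $K_X$ has a basis with at most $(r+1)l|X|$ nonzero entries. The case $r=0$ holds because $|X|^2\le l|X|$.

Next we choose a small generating set, as in Aliev et al. (2020). Take $l$ rows of $W$ with nonzero determinant. The determinant has at most $dl$ prime factors in $\mathcal R$, counted with multiplicity, so the quotient of $\mathcal R^l$ by these rows has length at most $dl$. All rows of $W$ together generate $\mathcal R^l$, so adding at most $dl$ of them suffices. Thus, with $g=(d+1)l$, the rows in some set $Z$ of size $\min\{n,g\}$ generate $\mathcal R^l$. In particular, $W$ has a left inverse supported on $Z$.

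Put $r=\lceil\log_2(d+1)\rceil$, and split $V\setminus Z$ into at most $n/g$ groups $C$ of size at most $g$. Take the above bases of $K_Z$ and of each $K_C$, and extend them to a basis of each $K_{Z\cup C}$. Restriction to $C$ maps $K_{Z\cup C}$ onto $\mathcal R^{C}$ with kernel $K_Z$. All these vectors together therefore form a basis of $K$. With the left inverse, the number of nonzero entries is at most

$$
(r+1)ln+\sum_Cl(g+|C|)+l|Z|\le(r+3)ln.
$$

Proposition 4 completes the proof. $\square$

With $h=l$, order $O(\varepsilon^{-2}n\ln n)$ already forces the term $nl\ln(n/l)$ up to a factor $1-2\varepsilon$. With $\varepsilon=1/3$ and $h=\lceil54nl\ln n/d\rceil$, the two parts give $N_d(n,l)=\Theta(nl\log d)$ for large $n$ and $(l\ln n)^2\le d\le n$.

These are worst-case statements. A generic tall moving average factor is zero-free (Anderson and Deistler, 2008), so generically some $l+1$ rows of $W$ generate $\mathcal R^l$. Expressing every other row through them gives a network with at most $n(l+1)$ edges. Near an extremal process, however, this saving requires unbounded gains. Below, $\|\cdot\|_\infty$ is the supremum of the operator norm over $\mathbb U$.

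**Proposition 18.** Let $W$ be the factor (6) built from all sets with at least $l$ elements. For every $\kappa<\infty$ there is $\eta>0$ with the following property. If a process has a minimum-phase factor $\tilde W$ with $\|\tilde W-W\|_\infty<\eta$, then each of its stable LCDNs satisfying

$$
\|I-G\|_\infty\le\kappa,\qquad\|(I-G)^{-1}\|_\infty\le\kappa
$$

has at least $N(n,l)$ edges.

**Proof.** Otherwise there are factors $W^{(\nu)}\to W$ and networks $A^{(\nu)}=I-G^{(\nu)}$ that satisfy the bounds and have fewer edges. Pass to a subsequence along which the nonzero pattern and the set of noisy nodes are fixed, and each $A^{(\nu)}(p_k)$ converges to a matrix $A_k$. The bounds make each $A_k$ invertible.

The constant matrices $A^{(\nu)}W^{(\nu)}$ then converge to a matrix $B$ with $A_kW(p_k)=B$ for every $k$. This $B$ has rank $l$ and vanishes in the deterministic rows, so its noisy rows are nonzero. The proof of Lemma 8 uses only these properties of the values at the $p_k$. The fixed pattern thus has at least $nl+M(n,l)$ entries, and so at least $N(n,l)$ edges by (7), a contradiction. $\square$

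## 5. Example

Take $n=3$ and $l=1$. For $i=1,2,3$ put $\alpha_i=1-(i+1)z^{-1}$ and $\beta_i=1-(i+4)z^{-1}$, and let

$$
W=\big[\alpha_1\beta_2\beta_3,\ \ \alpha_2\beta_1\beta_3,\ \ \alpha_3\beta_1\beta_2\big]'.
$$

This is the process (6) for all nonempty subsets of $V$. Choosing node 1 as $y_{\rm l}$ in (1) gives the relations

$$
a=(\alpha_2\beta_1,\,-\alpha_1\beta_2,\,0),\qquad \tilde a=(\alpha_3\beta_1,\,0,\,-\alpha_1\beta_3).
$$

With feedback into node 1 there would be at most four edges. But $a$ and $\tilde a$ are parallel at $z=2$, because nodes 2 and 3 each contain this unstable pole. No equation for node 1 stabilizes that network.

Replace $\tilde a$ by

$$
(2a-\tilde a)/\alpha_1=(\beta_1,\,-2\beta_2,\,\beta_3).
$$

The $2\times2$ minors of the new pair are the entries of $W$ up to sign. They have no common zero, so the pair is a basis of $K$, and Proposition 4 gives a stable network with five edges. By (9), $M(3,1)\ge4.5$, so five is optimal.

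The table compares the LRDN count with the bounds on $N(n,l)$. The middle row has the dimensions of the simulation in Cao and Li (2025).

| $(n,l)$ | LRDN bound $(n-1)l$ | Lower bound on $N(n,l)$ | Upper bound on $N(n,l)$ |
|---|---|---|---|
| $(3,1)$ | 2 | 5 | 5 |
| $(12,4)$ | 44 | 93 | 108 |
| $(1024,1)$ | 1023 | 7689 | 10240 |

The lower bounds use (7) and the harmonic sum in (9), and the last upper bound is (2). For $(12,4)$, Lemma 13 with $q=3$ needs no rounding. It uses three blocks of four nodes, each union of two blocks twice, and $V$ twice, for a size of 72.

## 6. Conclusions

We have characterized the supports of the deterministic equations in a stable network of a low rank process, and reduced the worst-case number of edges exactly to a covering problem. Internal stability raises the $nl$ count of the LRDN by a factor of order $1+\ln(n/l)$. This factor is asymptotically exact as the rank grows, and its logarithmic term is already forced by moving averages of polynomial order.

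For fixed $l$ and $n\to\infty$, the constant multiplying $nl\ln n$ is located only between $1$ and $1/\ln2$. In particular, it remains open whether $N(n,1)$ is asymptotic to $n\log_2n$.
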